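# Regularized D-gap functions and strongly convergent descent for a class of monotone equilibrium problems in uniformly convex spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** — We study monotone equilibrium problems with nonsmooth convex terms, without strict monotonicity or coercivity. We add a Tikhonov term to a $D$-gap function and minimize over its weight. In a uniformly convex Banach space with Fréchet differentiable norm, a derivative-free descent method for the resulting function converges strongly, after finitely many restarts, whenever a solution exists. This requires a continuity condition on the coupling and either ∇-monotonicity or, in a 2-uniformly convex space, plain monotonicity with a smoother coupling. For smooth couplings in 2-uniformly convex spaces and suitable parameters, the square of the function is continuously differentiable and its stationary points are solutions (within any prescribed ball, in the case of plain monotonicity). For smooth ∇-monotone couplings, a related function gives an exact smooth reformulation in every reflexive space, suitably renormed.

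**2020 Mathematics Subject Classification:** 47J20; 49J40; 65K15; 90C33.

**Keywords:** equilibrium problems, monotone bifunctions, $D$-gap functions, Banach spaces, strong convergence.

## 1. Introduction

Suppose we are given a real reflexive Banach space $E$, a closed convex set $\emptyset\ne U\subseteq E$, and a function $g:E\times U\to\mathbb R$ that is convex and lower semicontinuous in its second argument. The *equilibrium problem* (EP) asks for a point $u^*\in U$ with

$$\Phi(u^*,v)\ge0\quad\forall v\in U,\qquad\text{where }\ \Phi(u,v)=g(u,v)-g(u,u).\tag{1}$$

Its solution set is denoted by $U^*$. This format covers variational inequalities, games and friction problems (see, e.g., [4, 13] for background). A basic case is

$$g(u,v)=h(u,v)+f(v),\qquad h(u,u)=0,\tag{2}$$

with $h$ differentiable, $h(u,\cdot)$ convex, and $f$ convex and continuous.

The $D$-gap function of Peng [14] and of Yamashita, Taji and Fukushima [19] turns a strongly monotone variational inequality into a smooth unconstrained problem. Konnov [9] found that smoothness survives the addition of a nonsmooth convex term. Konnov and Pinyagina [10] treated the case (2). Their main result [10, Theorem 6.2] gives strong convergence of a descent method if $\nabla_uh(u,\cdot)$ and $H(u)=\nabla_vh(u,u)$ are both strongly monotone, both partial gradients of $h$ satisfy Lipschitz conditions, and two parameters lie below thresholds that depend on these constants. As we recall in Section 7, these hypotheses force $E$ to be isomorphic to a Hilbert space.

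In $\mathbb R^n$, strict monotonicity of $\nabla_uh(u,\cdot)$ ensures that stationary points are solutions (see [20, 13]). Linear rates were obtained by Li, Meng and Yang [12] and by Alshahrani [1] under forms of strong monotonicity. If $\nabla_uh(u,\cdot)$ is merely monotone, which is called *∇-monotonicity*, the $D$-gap function can have stationary points that are not solutions. Solodov and Tseng [16] and Bigi and Passacantando [2] therefore work in $\mathbb R^n$ with families of $D$-gap functions and revise the parameters along the way. The methods of [11, 15] solve a sequence of regularized problems. Plain monotonicity of $\Phi$ is weaker still than ∇-monotonicity [3]. Exact smooth reformulations of monotone problems are known for complementarity problems [8]. They can also be obtained from the dual gap function [18], whose evaluation is in general a nonconvex problem.

Our first aim is to obtain strong convergence in uniformly convex spaces, without strong monotonicity, by descent on an unconstrained function that changes only finitely many times (Theorem 6.1). We assume solvability, a Fréchet differentiable norm, a continuity condition (A1), and one of two conditions:

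- (M1), a derivative-free form of ∇-monotonicity;
- (M2), plain monotonicity of $\Phi$, with a mixed Lipschitz condition on $\nabla_ug$ and a 2-uniformly convex norm.

The sets $U$ and $U^*$ may be unbounded, the nonsmooth part of $g(u,\cdot)$ may depend on $u$, and no constant of the problem has to be known. In the case (2), either of the two strong monotonicity assumptions of [10] can be dropped and the other reduced to monotonicity (Corollary 7.1).

Our second aim is to keep the smoothing property when $\nabla_ug$ is continuous. In 2-uniformly convex spaces, and with one parameter above a bound independent of $g$, the square of our function is continuously differentiable (Theorem 4.1). Its stationary points are solutions, everywhere under (M1) and, after scaling the data, on any given ball under (M2) (Theorem 5.1). We do not prove its differentiability in other spaces. There, under (M1), a second function supplies an exact smooth reformulation (Theorem 5.2).

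## 2. Auxiliary problems

Throughout, the norm of $E$ is locally uniformly convex and Fréchet differentiable away from zero. Every reflexive space has an equivalent norm of this kind [7]. The gradient $J$ of $\frac12\|\cdot\|^2$ is then continuous, with $\langle Jx,x\rangle=\|x\|^2$ and $\|Jx\|=\|x\|$. Put

$$G(x,y)=\tfrac12\|x\|^2+\tfrac12\|y\|^2-\|\tfrac12(x+y)\|^2.$$

Local uniform convexity gives $\inf\{G(x,y):\|y-x\|=\eta\}>0$ for all $x$ and $\eta>0$. If $E$ is uniformly convex, then $G(x^k,y^k)\to0$ implies $x^k-y^k\to0$ for bounded sequences. The space is *2-uniformly convex* if, for some $\kappa>0$,

$$\langle Jx-Jy,x-y\rangle\ge\kappa\|x-y\|^2\quad\forall x,y\in E.\tag{3}$$

In this case $G(x,y)\ge\kappa\|x-y\|^2/4$. Hilbert spaces and the spaces $L^p$ with $1<p\le2$ are examples.

We measure the coupling between the arguments of $g$ by

$$\Delta(x,y;v,w)=g(y,v)-g(x,v)-g(y,w)+g(x,w).$$

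Terms depending on one argument only, such as $f$ in (2), cancel here. The following assumption is in force from now on.

**(A1)** *For every $R>0$ there is a nondecreasing function $m:[0,\infty)\to[0,\infty)$ with $m(0+)=0$ such that*

$$|\Delta(x,y;v,w)|\le\|x-y\|\,m(\|v-w\|)$$

*for all $x,y\in E$ and $v,w\in U$ of norm at most $R$.*

It holds, for instance, if $\nabla_ug$ is uniformly continuous on bounded sets. Below, $m$ always refers to a ball containing the points involved.

Recall that $\Phi$ is *monotone* if $\Phi(v,w)+\Phi(w,v)\le0$ on $U\times U$. This sum equals $\Delta(v,w;v,w)$. We need Minty's lemma in the following form.

**Proposition 2.1.** *If $\Phi$ is monotone, then $U^*=\{z\in U:\Phi(v,z)\le0\ \ \forall v\in U\}$. In particular, $U^*$ is closed and convex.*

*Proof.* Monotonicity gives the inclusion $\subseteq$. Let $z$ belong to the right-hand side, let $v\in U$, and put $x=z+t(v-z)$ with $0<t<1$. By convexity, $0\le t\Phi(x,v)+(1-t)\Phi(x,z)\le t\Phi(x,v)$. Hence

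$$0\le\Phi(x,v)=g(z,v)-g(z,x)+\Delta(z,x;v,x).$$

As $t\to0$, (A1) and lower semicontinuity yield $\Phi(z,v)\ge0$. □

Our regularizer and its midpoint gap are

$$\omega(v)=\sqrt{1+\|v\|^2},\qquad W(v,w)=\omega(v)+\omega(w)-2\omega(\tfrac12(v+w)).$$

The function $\omega$ is convex and 1-Lipschitz. Since $\sqrt{1+t^2}-\frac12(1+R^2)^{-3/2}t^2$ is convex and nondecreasing on $[0,R]$,

$$W(v,w)\ge(1+R^2)^{-3/2}G(v,w)\quad\text{if }\|v\|,\|w\|\le R.\tag{4}$$

Fix $0<\alpha<\beta$, $\nu\ge0$ and a scale $\sigma\in(0,1]$, and set

$$p(x)=\tfrac12(\beta-\alpha)\|x\|^2+\nu\|x\|^{4/3},\qquad q(x)=\tfrac12\alpha\|x\|^2+p(x),\qquad c=\sqrt{\frac{2\beta}{\alpha(\beta-\alpha)}}.$$

For $u\in E$ and $\varepsilon\ge0$, let $\varphi(v)=\sigma g(u,v)+\varepsilon\omega(v)$ and

$$V_1(u,\varepsilon)=\min_{v\in U}\{\varphi(v)+q(v-u)\},\qquad V_0(u,\varepsilon)=\min_{v\in U}\{\varphi(v)+\tfrac12\alpha\|v-u\|^2\}.\tag{5}$$

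Both objectives are strictly convex, lower semicontinuous and coercive. We denote their minimizers by $a=a(u,\varepsilon)$ and $b=b(u,\varepsilon)$, respectively. The optimality conditions are

$$\varphi(v)\ge\varphi(a)-\langle\nabla q(a-u),v-a\rangle,\qquad\varphi(v)\ge\varphi(b)-\alpha\langle J(b-u),v-b\rangle\quad\forall v\in U.\tag{6}$$

**Lemma 2.1.** *The maps $a$ and $b$ are continuous on $E\times[0,\infty)$. If $E$ is uniformly convex, the sequences $u^k$ and $b(u^k,\varepsilon_k)$ are bounded, and $x^k-u^k\to0$, then $b(x^k,\varepsilon_k)-b(u^k,\varepsilon_k)\to0$.*

*Proof.* Let $F$ be either objective in (5) and $\bar v$ its minimizer. Comparing $\bar v$ with $(v+\bar v)/2$ gives

$$F(v)-F(\bar v)\ge\alpha G(v-u,\bar v-u)\quad\forall v\in U.$$

The right-hand side has a positive lower bound on $S=\{v\in U:\|v-\bar v\|=\eta\}$. Let $F'$ be the objective for a nearby pair $(u',\varepsilon')$. By (A1), $F'(v)-F'(\bar v)$ differs from $F(v)-F(\bar v)$ by $O(\|u'-u\|+|\varepsilon'-\varepsilon|)$, uniformly on $S$. So $F'>F'(\bar v)$ on $S$ once the pairs are close enough. By convexity, the minimizer of $F'$ then lies within $\eta$ of $\bar v$. Under the hypotheses of the second assertion, both estimates are uniform in $k$. □

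## 3. Regularized D-gap functions

Define

$$D=D(u,\varepsilon)=V_1(u,\varepsilon)-V_0(u,\varepsilon),\qquad r=b-a,\qquad s=a-u.$$

For $\sigma=1$ and $\nu=0$, the function $D(\cdot,0)$ is the $D$-gap function $\psi_{\alpha\beta}$ of [10].

**Proposition 3.1.** *(i) We have*

$$p(s)\le D\le p(b-u),\qquad\|s\|\le\|b-u\|\le c\sqrt D,\qquad\|r\|\le2c\sqrt D.\tag{7}$$

*(ii) The function $D(u,\cdot)$ is continuously differentiable, with*

$$D_\varepsilon=\omega(a)-\omega(b),\qquad|D_\varepsilon|\le2c\sqrt D.\tag{8}$$

*Consequently, $\sqrt{D(u,\cdot)}$ is $c$-Lipschitz.*

*(iii) $D(u,0)=0$ if and only if $u\in U^*$.*

*Proof.* Substituting each minimizer into the other problem gives $p(s)\le D\le p(b-u)$, and so $\|s\|\le\|b-u\|$. Put $x=\|s\|$ and $y=\|b-u\|$. By (6), $\varphi(a)-\varphi(b)\ge\alpha(y^2-xy)$. Therefore

$$D\ge\tfrac12\alpha y^2-\alpha xy+\tfrac12\beta x^2\ge y^2/c^2,$$

which proves (i). Next,

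$$(\varepsilon'-\varepsilon)\,\omega(b(u,\varepsilon'))\le V_0(u,\varepsilon')-V_0(u,\varepsilon)\le(\varepsilon'-\varepsilon)\,\omega(b(u,\varepsilon)),$$

and likewise for $V_1$. Thus (ii) follows from Lemma 2.1 and (7). Finally, (7) shows that $D(u,0)=0$ is equivalent to $b(u,0)=u$. By (6), this means that $u\in U$ minimizes $g(u,\cdot)$ over $U$. □

We now let each point choose its own regularization parameter:

$$\Psi(u)=\inf_{\varepsilon>0}\Theta(u,\varepsilon),\qquad\Theta(u,\varepsilon)=\frac{D(u,\varepsilon)}{\varepsilon}+\varepsilon^2.\tag{9}$$

A minimizer in (9) is called an *optimal parameter* for $u$. The idea of treating the Tikhonov parameter as an unknown appears, in a different form, in regularized Newton methods [17].

**Proposition 3.2.** *(i) With $t=\sqrt{D(u,0)}$,*

$$0\le\Psi(u)\le(1+c)^2t+t^2,\qquad t\le\Psi(u)^{3/4}+c\,\Psi(u)^{1/2}.\tag{10}$$

*Thus $\Psi(u)=0$ exactly when $u\in U^*$. Every $u\notin U^*$ has an optimal parameter.*

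*(ii) $\Psi$ is bounded on bounded sets, uniformly in $\sigma\in(0,1]$.*

*(iii) For each fixed $u\in U$, $\Psi(u)\to0$ as $\sigma\to0$.*

*Proof.* (i) We have $D(u,\varepsilon)\le(t+c\varepsilon)^2$. Taking $\varepsilon=t$, or $\varepsilon\to0$ if $t=0$, gives the first estimate. The second follows from $t\le\sqrt D+c\varepsilon\le\Theta^{3/4}+c\,\Theta^{1/2}$. If $t>0$, then $\Theta(u,\cdot)$ tends to infinity at both ends of $(0,\infty)$, so its infimum is attained.

(ii) Fix $v^0\in U$ and let $u$ range over a bounded set. The function $g(0,\cdot)$ has a continuous affine minorant, so (A1) gives a constant $C>0$ with $g(u,v)-g(u,v^0)\ge-C$ whenever $v\in U$ and $\|v-v^0\|\le1$. By convexity, $g(u,v)-g(u,v^0)\ge-C(1+\|v-v^0\|)$ on $U$. Hence

$$D(u,0)\le q(v^0-u)+\sup_v\{C(1+\|v-v^0\|)-\tfrac12\alpha\|v-u\|^2\},$$

and (10) applies.

(iii) For $u\in U$ we have $D(u,0)\le\sigma\max_{v\in U}\{-\Phi(u,v)-\frac12\alpha\|v-u\|^2\}$. Again use (10). □

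**Lemma 3.1.** *Let $\varepsilon$ be optimal for $u\notin U^*$, and put $\Lambda=2c+\sqrt{2\varepsilon}$. Then*

$$\omega(a)-\omega(b)=D/\varepsilon-2\varepsilon^2,\qquad\sqrt D\le\Lambda\varepsilon,\tag{11}$$

$$\varepsilon\le\Psi(u)^{1/2},\qquad D\le\Psi(u)^{3/2},\qquad\Psi(u)\le2\Lambda\sqrt D.\tag{12}$$

*Moreover, (11) holds at every stationary point of $\Theta(u,\cdot)$.*

*Proof.* Stationarity means $D_\varepsilon=D/\varepsilon-2\varepsilon^2$. By (8), this gives $D\le2c\varepsilon\sqrt D+2\varepsilon^3$, and (11) follows. The first two bounds in (12) come from $\Psi(u)=D/\varepsilon+\varepsilon^2$. For the third,

$$\Psi(u)=\tfrac32D/\varepsilon-\tfrac12D_\varepsilon\le(\tfrac32\Lambda+c)\sqrt D\le2\Lambda\sqrt D.\qquad\square$$

## 4. Differentiability

In this section we add a smoothness assumption on the first argument of $g$.

**(A2)** *The Fréchet derivative $T(u,v)=\nabla_ug(u,v)$ exists and is continuous on $E\times U$.*

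**Lemma 4.1.** *Under (A2), $D$ is continuously differentiable on $E\times[0,\infty)$, and*

$$\nabla_uD=\sigma[T(u,a)-T(u,b)]-\nabla q(a-u)+\alpha J(b-u).\tag{13}$$

*Proof.* We use the standard envelope argument. An increment of $V_i$ lies between the increments of its objective with $v$ frozen at the new and at the old minimizer. The derivative of the objective in $(u,\varepsilon)$ is jointly continuous in $(u,\varepsilon,v)$. The claim now follows from the mean value theorem and Lemma 2.1. □

Since $D(u,\cdot)$ is a difference of concave functions, the optimal parameter is not obviously unique. The term $\nu\|x\|^{4/3}$ makes it so.

**Theorem 4.1.** *Let (A2) and (3) hold, and let $\nu^{3/2}\ge c_1/\kappa$, where $c_1=2c+(3\beta\kappa)^{-1/2}$. For $u\notin U^*$, the function $\Theta(u,\cdot)$ has exactly one stationary point $\varepsilon(u)$. The function $\Psi^2$ is continuously differentiable on $E$. Its gradient vanishes on $U^*$, and*

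$$\nabla\Psi^2(u)=\frac{2\Psi(u)}{\varepsilon(u)}\,\nabla_uD(u,\varepsilon(u))\quad\text{for }u\notin U^*.$$

*Proof.* Fix $u\notin U^*$. The stationary points are the zeros of the continuous function $N(\varepsilon)=\varepsilon D_\varepsilon-D+2\varepsilon^3$ on $(0,\infty)$. Let $\varepsilon$ be a zero. We claim that there is $K>1/(6\varepsilon)$ such that

$$\langle\nabla q(s)-\nabla q(x),s-x\rangle\ge K\|s-x\|^2\quad\text{for all $x$ near $s$}.$$

If $\varepsilon>1/(6\beta\kappa)$, take $K=\beta\kappa$. Otherwise (11) gives $\sqrt D\le c_1\varepsilon$, and (7) gives $\|s\|^{2/3}\le c_1\varepsilon/\sqrt\nu$. Define $\rho>\|s\|$ by $\rho^{2/3}=2c_1\varepsilon/\sqrt\nu$. The function $t^{4/3}-\frac29\rho^{-2/3}t^2$ is convex and nondecreasing on $[0,\rho]$. Hence $q-\frac29\nu\rho^{-2/3}\|\cdot\|^2$ is convex on the ball of radius $\rho$, and (3) allows us to take

$$K=\tfrac49\kappa\nu\rho^{-2/3}=\frac{2\kappa\nu^{3/2}}{9c_1\varepsilon}>\frac1{6\varepsilon}.$$

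Let $a',b'$ correspond to $(u,\varepsilon')$ with $\varepsilon'$ near $\varepsilon$. Adding the conditions (6) for the two parameters, we find

$$(\varepsilon-\varepsilon')(\omega(a')-\omega(a))\ge K\|a'-a\|^2,\qquad(\varepsilon-\varepsilon')(\omega(b')-\omega(b))\ge0.$$

Thus $\|a'-a\|\le|\varepsilon'-\varepsilon|/K$, and by (8) the difference quotients of $D_\varepsilon$ at $\varepsilon$ are at least $-1/K$. It follows that

$$\liminf_{\varepsilon'\to\varepsilon}\frac{N(\varepsilon')-N(\varepsilon)}{\varepsilon'-\varepsilon}\ge6\varepsilon^2-\frac\varepsilon K>0.$$

So $N$ passes from negative to positive values at each of its zeros. A continuous function with this property has at most one zero, and a zero exists by Proposition 3.2.

Near a point outside $U^*$, (10) keeps $\Psi$ between two positive constants. By Lemma 3.1, $\Psi/(2\Lambda^2)\le\varepsilon(\cdot)\le\Psi^{1/2}$, so $\varepsilon(\cdot)$ stays in a compact subinterval of $(0,\infty)$. Uniqueness then implies that $\varepsilon(\cdot)$ is continuous. The envelope argument gives $\nabla\Psi(u)=\nabla_uD(u,\varepsilon(u))/\varepsilon(u)$, which is continuous off $U^*$.

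Finally, let $z\in U^*$. Since $z$ minimizes $D(\cdot,0)$, we have $\nabla_uD(z,0)=0$. By (10), $\Psi(u)^2=O(D(u,0))=o(\|u-z\|)$, so $\nabla\Psi^2(z)=0$. If $u\to z$ with $u\notin U^*$, then $\varepsilon(u)\to0$ and $\Psi(u)/\varepsilon(u)\le2\Lambda^2$ stays bounded. Hence $\nabla\Psi^2(u)\to0$. □

## 5. Stationarity properties

We shall work under either of the following conditions.

**(M1)** *$\Delta(u,u+\lambda(w-v);v,w)\le0$ for all $u\in E$, $v,w\in U$ and $\lambda\in(0,1]$.*

**(M2)** *$\Phi$ is monotone, (A2) and (3) hold, and on each bounded set there is a constant $L$ with*

$$\|T(x,v)-T(x,w)-T(y,v)+T(y,w)\|\le L\|x-y\|\,\|v-w\|.$$

Under (A2), condition (M1) says precisely that each $T(u,\cdot)$ is monotone. Taking $u=v$ and $\lambda=1$ shows that (M1) implies the monotonicity of $\Phi$. Both conditions are used through the computable inequality

$$\sigma\Delta(u,u+\lambda r;a,b)\le\tfrac12\lambda\varepsilon W(a,b).\tag{14}$$

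Under (M1) it always holds. Under (M2), the Tikhonov term absorbs the lack of ∇-monotonicity.

**Lemma 5.1.** *Let (M2) hold. For each $R>0$ there is $\sigma_R>0$ such that (14) holds whenever $\sigma\le\sigma_R$, $\|u\|\le R$, $u\notin U^*$, $\varepsilon$ is optimal for $u$, and $\lambda\in(0,1]$.*

*Proof.* By Proposition 3.2 (ii), (12) and (7), the number $\Lambda$ and all the points involved are bounded independently of $\sigma$. Put $S(x)=T(x,a)-T(x,b)$. Then

$$\Delta(u,u+\lambda r;a,b)=\lambda\int_0^1\langle S(u+t\lambda r),r\rangle\,dt,\qquad\int_0^1\langle S(a+tr),r\rangle\,dt=\Delta(a,b;a,b)\le0.$$

The two arguments of $S$ differ by $s+t(1-\lambda)r$. This is a convex combination of $s$ and $b-u$, so its norm is at most $c\sqrt D\le c\Lambda\varepsilon$. The left-hand side of (14) is therefore at most $\sigma\lambda Lc\Lambda\varepsilon\|r\|^2$. By (3) and (4), $W(a,b)$ is at least a fixed positive multiple of $\|r\|^2$. Hence (14) holds for small $\sigma$. □

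Under (M1) we put $\sigma_R=1$. We now examine the directions $b-a$ and $b-u$, whose unregularized versions are standard (see, e.g., [16, 12]). Set

$$B=\varphi(a)-\varphi(b)-\alpha\langle J(b-u),r\rangle.$$

**Lemma 5.2.** *We have $B\ge\varepsilon W(a,b)$. Let $j\in\{0,1\}$ and $d=r+js$, and let $\lambda\in(0,1]$ satisfy (14). Then*

$$\frac{D(u+\lambda d,\varepsilon)-D(u,\varepsilon)}\lambda\le-\frac B2+j\Big[\big(\alpha\|r\|+m(\|r\|)\big)\|s\|-p(s)\Big]+e_\lambda,\tag{15}$$

*where, with $b'=b(u+\lambda d,\varepsilon)$,*

$$e_\lambda=\tfrac12\lambda\alpha\|s\|^2+\|d\|\big[m(\lambda\|r\|)+m(\|b'-b\|)\big].$$

*If $\varepsilon>0$ and $D>0$, then for some $j$ the right-hand side of (15) has a negative limit as $\lambda\to0$.*

*Proof.* The first claim follows from the second inequality in (6) with $v=(a+b)/2$, together with $2\varphi(v)\le\varphi(a)+\varphi(b)-\varepsilon W(a,b)$.

Put $u'=u+\lambda d$ and $a'=a+\lambda r\in U$, so that $a'-u'=(1-j\lambda)s$. Using $a'$ as a trial point for $V_1(u',\varepsilon)$, we get

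$$D(u',\varepsilon)\le\varphi(a')+q((1-j\lambda)s)-\big[\varphi(b')+\tfrac12\alpha\|b'-u'\|^2\big]+\sigma\Delta(u,u';a',b'),$$

where $\varphi$ still refers to $u$. By convexity,

$$\varphi(a')\le\varphi(a)-\lambda(\varphi(a)-\varphi(b)),$$

$$q((1-j\lambda)s)\le q(s)-j\lambda\big(\alpha\|s\|^2+p(s)\big)+\tfrac12\lambda^2\alpha\|s\|^2.$$

By (6) and the gradient inequality for $\frac12\|\cdot\|^2$ at $b-u$,

$$\varphi(b')+\tfrac12\alpha\|b'-u'\|^2\ge V_0(u,\varepsilon)-\lambda\alpha\langle J(b-u),d\rangle.$$

Since $\Delta$ is additive in each pair of arguments,

$$\Delta(u,u';a',b')=\Delta(u,u+\lambda r;a,b)+\Delta(u+\lambda r,u';a,b)+\Delta(u,u';a',a)+\Delta(u,u';b,b').$$

Hence (14), (A1) and $\sigma\le1$ give

$$\sigma\Delta(u,u';a',b')\le\tfrac12\lambda B+j\lambda\|s\|\,m(\|r\|)+\lambda\|d\|\big[m(\lambda\|r\|)+m(\|b'-b\|)\big].$$

Combining these estimates with $\langle J(b-u),s\rangle-\|s\|^2\le\|r\|\,\|s\|$ proves (15).

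By Lemma 2.1, $e_\lambda\to0$. If $a\ne b$, take $j=0$ and note that $B>0$ by (4). If $a=b$, take $j=1$ and note that $r=0$ and $p(s)=D>0$ by (7). □

**Theorem 5.1.** *Let (M1) or (M2) hold, and let $u\notin U^*$. In the case (M2), assume also that $\|u\|\le R$ and $\sigma\le\sigma_R$. Then, for an optimal $\varepsilon$ and one of the directions $d\in\{r,r+s\}$,*

$$\limsup_{\lambda\downarrow0}\frac{\Psi(u+\lambda d)-\Psi(u)}\lambda<0.$$

*Consequently, if the assumptions of Theorem 4.1 also hold, the stationary points of $\Psi^2$ are exactly the solutions of EP (1). This is true on all of $E$ under (M1), and on the ball of radius $R$ under (M2).*

*Proof.* We have $\Psi\le\Theta(\cdot,\varepsilon)$ with equality at $u$, and $D>0$ by (12). Apply Lemmas 5.1 and 5.2. □

If only a smooth reformulation is wanted, no uniform convexity is needed. It suffices to tie $\varepsilon$ to the value of $D$.

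**Theorem 5.2.** *Let (A2) and (M1) hold, and take $\sigma=1$, $\nu=0$ and $\delta\in(0,1)$. For each $u\in E$, the equation $\tau=D(u,\delta\sqrt\tau/c)$ has a unique root $\tau=\Gamma(u)\ge0$. The function $\Gamma$ is continuously differentiable on $E$,*

$$(1+\delta)^{-2}\psi_{\alpha\beta}\le\Gamma\le(1-\delta)^{-2}\psi_{\alpha\beta},$$

*and $\nabla\Gamma(u)=0$ if and only if $u\in U^*$.*

*Proof.* By Proposition 3.1, $t\mapsto\sqrt{D(u,\delta t/c)}$ is a contraction of $[0,\infty)$ with constant $\delta$. Its unique fixed point $t$ satisfies $|t-\sqrt{D(u,0)}|\le\delta t$, which gives the bounds.

Let $u\notin U^*$. By (8), the $\tau$-derivative of $\tau-D(u,\delta\sqrt\tau/c)$ at the root is a number $\ell\in[1-\delta,1+\delta]$. By the implicit function theorem, $\Gamma$ is continuously differentiable near $u$, and

$$\nabla\Gamma(u)=\ell^{-1}\nabla_uD\big(u,\delta\sqrt{\Gamma(u)}/c\big).$$

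This is nonzero by Lemma 5.2. As $u\to z\in U^*$, it tends to zero because $\nabla_uD(z,0)=0$. Also $\Gamma(u)=O(D(u,0))=o(\|u-z\|)$, so $\nabla\Gamma(z)=0$. □

## 6. Descent method

In this section $E$ is uniformly convex, $\nu>0$ is arbitrary, and (M1) or (M2) holds. The line search uses a quadratic forcing term, as is customary in derivative-free methods [6]. All subproblems are assumed to be solved exactly.

**Algorithm.**

*Step 0:* Choose $u^0\in U$ and $\gamma,\theta\in(0,1)$. Put $\sigma=1$ and $k=0$.

*Step 1:* Stop if $D(u^k,0)=0$. Otherwise find an optimal parameter $\varepsilon_k$ for $u^k$, compute the corresponding $a^k,b^k,r^k,s^k$ and $D_k=D(u^k,\varepsilon_k)$, and put $\lambda=1$.

*Step 2:* If (14) fails, go to Step 5.

*Step 3:* If one of the directions $d\in\{r^k,r^k+s^k\}$ satisfies

$$D(u^k+\lambda d,\varepsilon_k)\le(1-\gamma\lambda^2)D_k,\tag{16}$$

put $\lambda_k=\lambda$ and $u^{k+1}=u^k+\lambda d$. Otherwise replace $\lambda$ by $\theta\lambda$ and return to Step 2.

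*Step 4:* If $\|u^{k+1}\|\le1/\sigma$, increase $k$ by one and return to Step 1.

*Step 5 (restart):* Halve $\sigma$, put $k=0$, and return to Step 1.

By Lemma 5.2, each line search is finite. Under the assumptions of Theorem 4.1, $\varepsilon_k$ is the only sign change of a scalar function and can be located by bisection.

We call the iterations made with one value of $\sigma$ a *run*. During a run the function $\Psi$ is fixed, and (16), (7) and (12) give

$$\Psi(u^{k+1})\le\Psi(u^k)-\gamma\lambda_k^2D_k/\varepsilon_k,\qquad\|u^{k+1}-u^k\|\le2c\,\Psi(u^k)^{3/4}.\tag{17}$$

**Lemma 6.1.** *For all $u\in E$, $\varepsilon\ge0$ and $v\in U$,*

$$\varepsilon[\omega(a)-\omega(v)]\le\sigma\Phi(a,v)+D+c\sqrt D\,\big[\alpha\|u-v\|+m(\|a-v\|)\big].\tag{18}$$

*Proof.* By (6) and (7),

$$\varphi(v)\ge\varphi(b)+\alpha\|b-u\|^2+\alpha\langle J(b-u),u-v\rangle\ge V_0-\alpha c\sqrt D\,\|u-v\|.$$

Here $V_0=V_1-D\ge\varphi(a)-D$. It remains to note that

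$$g(u,v)-g(u,a)=\Phi(a,v)+\Delta(a,u;v,a)\le\Phi(a,v)+c\sqrt D\,m(\|a-v\|).\qquad\square$$

**Lemma 6.2.** *In an infinite run, $\Psi(u^k)\to0$ and every weak cluster point of $\{u^k\}$ belongs to $U^*$.*

*Proof.* The iterates are bounded by Step 4. By (17), (12) and (7), so are $\varepsilon_k$, $D_k$, $a^k$ and $b^k$.

Suppose that $\Psi(u^k)$ has a positive limit. By Lemma 3.1, $D_k$ and $\varepsilon_k$ are bounded away from zero, so (17) gives $\lambda_k\to0$. For large $k$, the trial step $\lambda=\lambda_k/\theta$ satisfied (14) but violated (16) for both directions. For this step, the left-hand side of (15) exceeds $-\gamma\lambda D_k$, and $e_\lambda\to0$ as $k\to\infty$ by Lemma 2.1.

Taking $j=0$, we obtain $W(a^k,b^k)\to0$. Hence $r^k\to0$ by (4) and uniform convexity. Taking $j=1$, we then obtain $p(s^k)\to0$. Thus $D_k\le p(r^k+s^k)\to0$, a contradiction.

So $\Psi(u^k)\to0$, and therefore $\varepsilon_k$, $D_k$ and $s^k$ tend to zero. For each $v\in U$, (18) gives $\liminf\Phi(a^k,v)\ge0$. By monotonicity, $\limsup\Phi(v,a^k)\le0$. The sequences $\{u^k\}$ and $\{a^k\}\subset U$ have the same weak cluster points, and $\Phi(v,\cdot)$ is weakly lower semicontinuous. Proposition 2.1 completes the proof. □

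The next estimate takes the place of an error bound. It says that, when $\Psi$ is small and the iterate is larger in norm than some solution, $\omega$ decreases in proportion to the length of the step.

**Lemma 6.3.** *Let $z\in U^*$ and $R,\eta>0$. There are $\zeta,C>0$, independent of $\sigma$, with the following property. Suppose that*

$$\|u\|\le R,\qquad\omega(u)\ge\omega(z)+\eta,\qquad0<\Psi(u)\le\zeta,$$

*and that $\varepsilon$ is optimal for $u$. Then every point $u^+=u+\lambda d$ with $\lambda\in(0,1]$ and $d\in\{r,r+s\}$ satisfies*

$$\|u^+-u\|\le C\,[\omega(u)-\omega(u^+)].$$

*Proof.* Take $\zeta\le1$, so that $D\le1$ and $\|a\|\le R+c$. Since $\Phi(a,z)\le0$, (18) with $v=z$ gives

$$\eta\le\omega(u)-\omega(z)\le\|s\|+D/\varepsilon+C_0\sqrt D/\varepsilon,$$

with $C_0>0$ independent of $\sigma$ and $\zeta$. For small $\zeta$ we have $\|s\|+D/\varepsilon\le c\zeta^{3/4}+\zeta\le\eta/2$. Hence $\varepsilon\le K\sqrt D$ with $K=2C_0/\eta$. Combining this with (12) and $\nu\|s\|^{4/3}\le D$, we get

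$$D/\varepsilon\ge\sqrt D/K,\qquad\varepsilon^2\le K\zeta^{1/2}\sqrt D,\qquad\|s\|\le\nu^{-3/4}\zeta^{3/8}\sqrt D.$$

The point $u+d$ is either $b-s$ or $b$. By (11), after decreasing $\zeta$ if necessary,

$$\omega(u+d)-\omega(u)\le\omega(b)-\omega(a)+2\|s\|=-\frac D\varepsilon+2\varepsilon^2+2\|s\|\le-\frac{\sqrt D}{2K}.$$

Convexity gives $\omega(u)-\omega(u^+)\ge\lambda\sqrt D/(2K)$. Since $\|u^+-u\|\le2c\lambda\sqrt D$, we can take $C=4cK$. □

We can now prove the main result. Comparing the iterates with the ball through the least-norm solution is a familiar device for Tikhonov dynamics in Hilbert spaces (see [5] and the references there).

**Theorem 6.1.** *Let $E$ be uniformly convex with Fréchet differentiable norm, let $\nu>0$, and assume (A1) and either (M1) or (M2).*

*(i) If EP (1) is solvable, the algorithm restarts only finitely many times. Its last run either stops at a solution or generates a sequence that converges strongly to a solution.*

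*(ii) If EP (1) is not solvable, the algorithm restarts infinitely often.*

*Proof.* An infinite run is bounded, so it yields a solution by Lemma 6.2. A stop also yields a solution. This proves (ii).

For (i), let $z$ be the unique point of least norm in $U^*$. Put $R=\max\{\omega(u^0),\omega(z)+2\}$. Take $\zeta$ from Lemma 6.3 with $\eta=1$, small enough that $2c\zeta^{3/4}\le1$. By Proposition 3.2 (iii), all sufficiently small $\sigma$ satisfy

$$\Psi(u^0)\le\zeta,\qquad\sigma\le\sigma_R,\qquad\sigma\le1/R.$$

In a run with such a $\sigma$, we have $\omega(u^k)\le R$ by induction. Indeed, if $\omega(z)+1\le\omega(u^k)\le R$, then $\omega(u^{k+1})\le\omega(u^k)$ by Lemma 6.3. If $\omega(u^k)<\omega(z)+1$, then $\omega(u^{k+1})\le\omega(z)+2$ by (17). So neither Step 2 nor Step 4 causes a restart, and the number of restarts is finite.

Suppose that the last run is infinite. Its $\sigma$ need not satisfy the bounds above. However, the run is bounded, $\Psi(u^k)\to0$ by Lemma 6.2, and $u^{k+1}-u^k\to0$ by (17). There are two cases.

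*Case 1: $\liminf\omega(u^k)>\omega(z)$.* Lemma 6.3 gives $\|u^{k+1}-u^k\|\le C[\omega(u^k)-\omega(u^{k+1})]$ for all large $k$. The sequence therefore has finite length and converges strongly. Its limit is a solution by Lemma 6.2.

*Case 2: $\liminf\omega(u^k)\le\omega(z)$.* Fix $\eta>0$. For all large $k$, a step changes $\omega$ by at most $\eta$, and by Lemma 6.3 it does not increase $\omega$ when $\omega(u^k)\ge\omega(z)+\eta$. Since $\omega(u^k)<\omega(z)+\eta$ infinitely often, eventually $\omega(u^k)\le\omega(z)+2\eta$. As $\eta$ is arbitrary, $\limsup\|u^k\|\le\|z\|$.

Every weak cluster point is thus a solution of norm at most $\|z\|$, and so equals $z$. Hence $u^k\to z$ weakly and $\|u^k\|\to\|z\|$. In a uniformly convex space this implies strong convergence. □

In Hilbert spaces we also obtain a rate, which we do not claim to be optimal.

**Theorem 6.2.** *In the setting of Theorem 6.1, let $E$ be a Hilbert space and let the functions $m$ in (A1) be linear. Then $\Psi(u^k)^2=O(1/k)$ in an infinite run.*

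*Proof.* We omit the index $k$, and $C_1,C_2,\dots$ denote constants independent of it. By Lemma 2.1, there is $\bar\lambda>0$, independent of $k$, such that $\|b'-b\|\le1$ for $\lambda\le\bar\lambda$. Write $m(t)=Lt$. Strong convexity of the problems defining $b$ and $b'$ gives

$$\alpha\|b'-b\|^2\le\sigma\Delta(u,u+\lambda d;b,b')+\alpha\lambda\langle d,b'-b\rangle\le(L+\alpha)\lambda\|d\|\,\|b'-b\|.$$

Hence $e_\lambda\le C_1\lambda D$ for $\lambda\le\bar\lambda$.

In a Hilbert space, $D=B+p(s)+\frac12\alpha\|r\|^2$. By (4) and Young's inequality, the right-hand side of (15) without $e_\lambda$ is therefore at most

$$-\varepsilon\|r\|^2/C_2\quad\text{for }j=0,\qquad-D/2+C_3\|r\|^2\quad\text{for }j=1.$$

Use the first bound if $\|r\|^2\ge D/(4C_3)$, and the second otherwise. Since $\varepsilon$ is bounded, one of them is at most $-\varepsilon D/C_4$. Every rejected step $\lambda\le\bar\lambda$ thus exceeds $\varepsilon/(C_4(C_1+\gamma))$, so $\lambda_k\ge\varepsilon_k/C_5$. Now (17) and Lemma 3.1 give

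$$\Psi(u^k)-\Psi(u^{k+1})\ge\gamma\varepsilon_kD_k/C_5^2\ge\Psi(u^k)^3/C_6.$$

By convexity of $t^{-2}$, we conclude that $\Psi(u^{k+1})^{-2}\ge\Psi(u^k)^{-2}+2/C_6$. □

## 7. Applications and examples

We first specialize Theorem 6.1 to the problem studied in [10].

**Corollary 7.1.** *Let $E$ be uniformly convex with Fréchet differentiable norm, and let EP (1), (2) be solvable. Then the conclusion of Theorem 6.1 (i) holds in each of the following cases, with no further assumption on $h$.*

*(a) $\nabla_uh$ is uniformly continuous on bounded sets, and each $\nabla_uh(u,\cdot)$ is monotone.*

*(b) $H(u)=\nabla_vh(u,u)$ is monotone on $E$ and Lipschitz on bounded sets, and the algorithm is applied to $g(u,v)=\langle H(u),v\rangle+f(v)$.*

*Proof.* In case (a), conditions (A1) and (M1) follow by integration along segments. In case (b), they follow from $\Delta(x,y;v,w)=\langle H(y)-H(x),v-w\rangle$. The linearized problem has the same solutions as the original one by [10, Proposition 2.1]. □

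The next fact is folklore. It shows that, after a change to an equivalent norm, Corollary 7.1 covers every problem admitted by [10, Theorem 6.2]. Those problems are solvable by [10, Proposition 6.1].

**Proposition 7.1.** *If some map $H:E\to E^*$ is strongly monotone and Lipschitz, then $E$ is isomorphic to a Hilbert space.*

*Proof.* Let $\tau$ and $L$ be the two constants. For a finite-dimensional subspace $X$, the induced map $X\to X^*$ is differentiable at some point, by Rademacher's theorem. The symmetric part of this derivative is a bilinear form $Q_X$ of norm at most $L$, with $Q_X(x,x)\ge\tau\|x\|^2$. Order the subspaces by inclusion and take the pointwise limit of $Q_X$ along an ultrafilter containing all tails. The limit is an inner product whose norm is equivalent to that of $E$. □

**Example 7.1.** Let $E=U=\mathbb R$ and $g(u,v)=(u^3-1)v$. Then $\psi_{\alpha\beta}(u)=\frac12(\alpha^{-1}-\beta^{-1})(u^3-1)^2$. For all $\alpha<\beta$, the point $u=0$ is stationary, although $U^*=\{1\}$. Conditions (A1), (A2) and (M1) hold. So $u=1$ is the only stationary point of $\Gamma$, and of $\Psi^2$ with $\nu$ as in Theorem 4.1.

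**Example 7.2.** Let $E=U=\mathbb R$ and $g(u,v)=u^2|v|$, a friction term with a state-dependent coefficient. Then

$$\Phi(u,v)+\Phi(v,u)=-(u^2-v^2)(|u|-|v|)\le0.$$

The map $T(u,v)=2u|v|$ is not monotone in $v$ for any $u\ne0$, so (M1) fails. The size of the kink of $g(u,\cdot)$ varies with $u$, so the kink cannot be moved into a fixed function $f$. Conditions (A1) and (M2) nevertheless hold, and Theorems 4.1, 5.1 and 6.1 apply.

**Example 7.3.** Let $\Omega$ be a bounded Lipschitz domain, $E=W^{1,p}(\Omega)$ with $2<p<\infty$, and $\ell\in E^*$. Put

$$\langle H(u),v\rangle=\int_\Omega|\nabla u|^{p-2}\nabla u\cdot\nabla v\,dx-\langle\ell,v\rangle,\qquad f(v)=\int_\Omega|\nabla v|\,dx,$$

and let $U$ consist of the functions with nonnegative trace. The map $H$ is monotone and Lipschitz on bounded sets. It is not strictly monotone, and $E$ is not isomorphic to a Hilbert space. By Corollary 7.1 (b), the algorithm converges in the norm of $W^{1,p}(\Omega)$ for every $\ell$ for which this unilateral problem has a solution.
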